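# Time series experiments without positivity: what randomization alone can estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely causal effects can be estimated from one randomized time series whose potential outcomes are bounded and otherwise arbitrary. The design may be any distribution over binary treatment paths, and the estimand may depend on the observed path. For every design and every integer $K$ we construct an explicit event. On it, a weighted average of lagged effects is estimated with mean squared error $O(K^{-2})$. Off it, no estimand and no estimator can improve on the order $K^{-2}$. The constants are universal. It follows that some causal effect can be estimated consistently if and only if the probability of the likeliest treatment path tends to zero. The attainable precision is essentially the sum of the squared logarithms of the propensity scores, up to a factor $\log\log T$ that cannot be removed. We also give a nearly optimal design under arbitrary restrictions on the treatment path. Finally, we show that estimands must depend on the observed path: choosing among $M$ pre-registered contrasts leaves an error of order at least $1/\log^2(2M)$.

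## 1 Introduction

An experiment on a single time series reveals one path through a tree of potential outcomes. Bojinov and Shephard (2019) showed that randomization can still support causal statements, with no model for trends or carryover. Their approach has two ingredients. Both treatments must be possible in every period, and the estimand is allowed to depend on the observed treatment path.

This leaves open how much randomization is needed, and how much precision a given design delivers. Many designs violate positivity. Treatment may be irreversible, switches may be rationed, or exploration may fade over time. It is also unclear how far the estimand's dependence on the observed path can be reduced.

In this paper, we answer these questions for every design that is fixed before the experiment starts. We compute a score from the design by a backward recursion. We then prove that this score determines, up to universal constants, the best precision available for any average causal effect. The upper bound comes from an explicit estimator with a finite sample confidence interval. The lower bound covers all estimators, and it allows the estimand to be chosen after the outcomes are seen.

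Two consequences are easy to state. First, consistent estimation requires only that no single treatment path keeps a non-vanishing probability. Second, an assignment that had probability $p\le 1/2$ contributes about $\log^2(1/p)$ to the precision.

The results describe what is possible. We have not optimized the constants. The estimand that attains the bound is dictated by the design, and it is not the effect of permanent treatment.

Section 2 defines the estimands and Section 3 defines the score. Section 4 gives the estimator. Section 5 gives the converse and the formula in terms of propensity scores. Section 6 relates the results to earlier work. Section 7 treats the choice of design, pre-registered estimands and designs that react to outcomes. Section 8 concludes, and the Appendix contains the longer proofs.

## 2 The treatment path and causal effects

### 2.1 Potential outcomes and designs

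One unit receives treatments $W_t\in\{0,1\}$ at times $t=1,\dots,T$. A *history* is a string $v=w_{1:t}$ with $1\le t\le T$. We write $t(v)$ for its length and $Y(v)=Y_t(w_{1:t})$ for its potential outcome. A history is *observed* if it is a prefix of $W=W_{1:T}$, and $Y_t^{\rm obs}=Y(W_{1:t})$.

**Assumption 1.** The potential outcomes are fixed numbers with $|Y(v)|\le 1$.

**Assumption 2 (Fixed design).** $W$ has a known distribution $P$ on $\{0,1\}^T$, which does not depend on the potential outcomes.

The distribution $P$ is otherwise arbitrary. In Section 7 we also consider *non-anticipating rules*, under which $W_t$ is a function of past treatments, past observed outcomes and random numbers.

We write $\mathrm E^R$ for expectation over all the random numbers used in the assignment and the analysis. The symbols $C$ and $\kappa$ denote positive universal constants, whose values may change between appearances.

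### 2.2 Estimands

**Definition 1 (Attributable effect).** Let $a(v)\ge0$ be weights on the unobserved histories that sum to one. The attributable effect is
$$\tau_a=\sum_v a(v)\{Y^{\rm obs}_{t(v)}-Y(v)\}.$$

Estimating $\tau_a$ is the same task as estimating the counterfactual mean $\sum_v a(v)Y(v)$. A *procedure* uses the data and the random numbers to output both weights $a$ and an estimate $\hat\tau$. The risk of a design is
$$R(P)=\inf_{\text{procedures}}\ \sup_Y\ \mathrm E^R(\hat\tau-\tau_a)^2 .$$
Estimating the counterfactual mean by zero shows that $R(P)\le1$.

Our lower bounds also apply to a second class of estimands.

**Definition 2 (Exposure contrast).** Fix labels $\epsilon(v)\in\{-1,1\}$. An exposure contrast is a convex combination of differences $Y(v)-Y(v')$ with $t(v)=t(v')$, $\epsilon(v)=1$ and $\epsilon(v')=-1$.

**Example 1.** With $\epsilon(w_{1:t})=2w_{t-p}-1$, this class contains the temporal average lag $p$ effects of Bojinov and Shephard (2019), for every choice of weights and step. With $p=0$ it contains the average effect of permanent treatment against permanent control.

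At most one history of each length is observed. So estimands of both kinds can be written as
$$\tau=\sum_v b(v)Y(v),\qquad \Big|\sum_{v\text{ unobserved}}\epsilon(v)b(v)\Big|\ge 1, \tag{1}$$
with $\epsilon\equiv1$ in Definition 1. In (1) the labels are fixed in advance, while the coefficients may depend on all the data.

## 3 The information in a design

### 3.1 Rounds

After any history, call the likelier next treatment the *default*, breaking ties in favor of control. Call the other treatment a *surprise*.

We divide the experiment into rounds. From the history at which a round starts, following the defaults gives histories $v_1,v_2,\dots$. Let $F_i$ be the conditional probability that $W$ does not pass through $v_i$, and set $F_0=0$. Let $m$ be the first index with $F_m\ge1/2$, in which case the round is *complete*. If there is no such index, the round is *incomplete* and $m$ is defined by $t(v_m)=T$. Defaults have probability at least $1/2$, so in a complete round
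$$1/2\le F_m<3/4. \tag{2}$$

We call $F_1,\dots,F_m$ the *cut points*. The round is run by drawing $U$ uniformly from $[0,1)$. If $F_{i-1}\le U<F_i$, it ends with a surprise at its $i$-th step. If $U\ge F_m$, it ends at $v_m$. The next round starts where this one ends. This generates $W\sim P$, and
$$v_i\text{ is observed if and only if }F_i\le U. \tag{3}$$
If $W$ was generated in another way, the $U$'s can be drawn afterwards from their conditional distribution given $W$.

**Example 2.** Under fair coin flips, each round lasts one period and has the single cut point $1/2$. If an irreversible treatment starts at a uniformly random time, the first round has cut points $F_i=i/T$ and can last $\lceil T/2\rceil$ periods.

### 3.2 Cells and scores

Within a round, a *cell* of depth $n\geq 0$ is an interval $[k4^{-n},(k+1)4^{-n})\subset[0,1)$. The cell of depth zero is the *root*. The four quarters of a cell $I$, from left to right, are its *children* $I^1,\dots,I^4$.

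A cell is *active* if it contains a cut point. It is *visited* if it is active and contains $U$. The number $L\ge1$ of visited cells is the number of base 4 digits of $U$ needed to separate it from all the cut points.

Fix an integer $K\ge1$, and call a cell *live* if it is active and has depth less than $K$. Set $V_I=0$ if $I$ is not live. For live cells, working upwards, set
$$V_I=1+\Big(\tfrac14\sum_{k=1}^4V_{I^k}^2\Big)^{1/2}. \tag{4}$$
Write $V$ for the value at the root. Working downwards, set
$$g_{\rm root}=V,\qquad g_J=\frac{g_IV_J}{V_I-1}\ \text{ for each live child $J$ of $I$},$$
and set $g_J=0$ on all other cells. Finally, let $c_I=\min(g_I,K)$.

**Definition 3 (Score).** The score $S_K$ is the sum of $c_I$ over the visited cells of all rounds. Let
$$G_K=\{S_K\ge K^2/2\}.$$

The event $G_K$ does not involve the outcomes, so its probability can be found before the experiment is run.

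**Lemma 1.** *In every round:*

*(a) $\frac14\sum_k c_{I^k}^2\le c_I^2$ for every cell $I$;*

*(b) $\sum 1/c_I\le2$ along every nested sequence of live cells;*

*(c) $c_{\rm root}=V$, and the round's expected contribution to $S_K$ lies between $3V^2/4$ and $V^2$.*

Proof. See Appendix A.1.

## 4 Experiments and estimation

For each live cell define an average outcome $\bar Y_I$. If $I$ has no live child, let $\bar Y_I=Y(v_i)$ for the first $i\geq 1$ with $F_i\in I$. Otherwise let $\bar Y_I$ be the average of $\bar Y_J$ over the live children $J$, with weights proportional to $V_J^2$.

Give each live cell a weight $\gamma_I$, a later outcome $Y_I^+$ and an earlier outcome $Y_I^-$.

| Cell | $\gamma_I$ | $Y_I^+$ | $Y_I^-$ |
|---|---|---|---|
| Not a root | $\min(c_{I^1},c_{I^3})$ | $\bar Y_{I^3}$ | $\bar Y_{I^1}$ |
| Root of a complete round | $V$ | $Y(v_m)$ | $0$ |
| Root of an incomplete round | $0$ | $0$ | $0$ |

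Whenever $\gamma_I=0$, we take $Y_I^+=Y_I^-=0$.

By (2) and (3), if $\gamma_I>0$ and $U\in I^2$, then $Y_I^-$ is known and $Y_I^+$ is an average of unobserved outcomes. If $U\in I^4$, both are known. The two cases are equally likely, so the second provides a placebo comparison for the first.

Use the rounds up to and including the one in which the running score reaches $K^2/2$. Use all the rounds if it never does. Among their visited live cells, let $\mathcal B$ contain those with $U\in I^2$ and $\mathcal D$ those with $U\in I^4$. With $A=\sum_{\mathcal B}\gamma_I$, define
$$\mu=\frac1A\sum_{\mathcal B}\gamma_IY_I^+,\qquad \tilde\mu=\frac1A\Big\{\sum_{\mathcal B}\gamma_IY_I^-+\sum_{\mathcal D}\gamma_I(Y_I^+-Y_I^-)\Big\}.$$

Here $\mu=\sum_va(v)Y(v)$, with known weights that satisfy Definition 1 and do not depend on the outcomes. Each term of $\tau_a$ is a contemporaneous or lagged effect. It compares an outcome observed at or after a surprise with the outcome that following the defaults would have produced.

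Let $\hat\mu$ be $\tilde\mu$ truncated to $[-1,1]$, and set
$$\hat\tau=\sum_va(v)Y^{\rm obs}_{t(v)}-\hat\mu .$$
If $A=0$, put all the weight on any unobserved history and take $\hat\mu=0$.

**Theorem 1 (Attainable precision).** *Under Assumptions 1 and 2, for every design and every $K$,*
$$\mathrm E^R\{A^2(\hat\tau-\tau_a)^2\}\le9K^2\qquad\text{and}\qquad \mathrm E^R\{(\hat\tau-\tau_a)^21_{G_K}\}\le C/K^2 .$$
*In particular, $\hat\tau\pm3K/(A\sqrt\alpha)$ covers $\tau_a$ with probability at least $1-\alpha$, for every $T$.*

Proof. See Appendix A.2.

We can apply the same construction to $\epsilon(v)Y(v)$ for any fixed labels. So each term can be oriented by the treatment in its counterfactual history, with the same guarantees.

**Example 3** (continuing Example 2). Under fair coin flips only the roots have positive weight. Then $\tau_a$ averages the contemporaneous effect over a random subset of the treated periods. In a long round, cells of different depths compare windows of very different lengths on either side of the surprise. The estimator works because a bounded sequence cannot vary strongly at all of these scales at once.

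## 5 The limits of randomization

### 5.1 A converse

**Theorem 2 (Converse).** *Under Assumptions 1 and 2, take any design, any $K$, and any procedure whose estimand satisfies (1). Let $H\subset G_K^c$ be any event determined by the random numbers. Then*
$$\sup_Y\mathrm E^R\{(\hat\tau-\tau)^21_H\}\ge\frac{\Pr(H)}{27K^2}.$$

Proof. See Appendix A.4.

Thus precision of order $K^2$ is attained on $G_K$, and it cannot be exceeded on any part of the complement.

A design can be informative on some paths and uninformative on others. To allow for this, let $R_\alpha(P)$ be the risk when the analyst may decline to report, at no loss, on an event of probability at most $\alpha$ determined by the random numbers. Let $K_\alpha$ be the largest $K$ with $\Pr(G_K^c)\le\alpha$.

**Corollary 1.** *For every design, every $K$ and every $0<\alpha<1/2$,*
$$\frac{\Pr(G_K^c)}{27K^2}\le R(P)\le\frac C{K^2}+\Pr(G_K^c),\qquad\frac{\alpha}{108K_{2\alpha}^2}\le R_\alpha(P)\le\frac C{K_\alpha^2}.$$

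Proof. See Appendix A.4.

### 5.2 Precision and propensity scores

Let $p_t$ be the conditional probability of the treatment received at time $t$, given the earlier treatments. Define
$$\ell_t=\log_2(1/p_t),\qquad \phi(x)=\max(x,x^2),\qquad \Psi=\sum_{t=1}^T\phi(\ell_t).$$
Also let $\Lambda_T=1+\ln\lceil2\log_2(2T)\rceil$, which grows like $\log\log T$.

**Theorem 3 (Propensity score formula).** *For every design and every $x>0$,*
$$\frac1{135\Lambda_T}\,\mathrm E^R\frac1{1+\Psi}\ \le\ R(P)\ \le\ \frac Cx+\Pr(\Psi<x).$$
*The lower bound holds for all estimands satisfying (1). If all nonzero surprise probabilities lie in $[h^2,h]$ for some $h\le1/2$, then $\Lambda_T$ can be replaced by a universal constant.*

Proof. See Appendix A.5.

**Example 4.** Under fair coin flips, $\Psi=T$. So no choice of estimand or estimator improves on the rate $1/T$ that Bojinov and Shephard (2019) obtain for the contemporaneous effect. Now suppose treatments are independent and $\Pr(W_t=1)=1/(t+1)$. Only about $\ln T$ periods are treated, but $\mathrm E^R\Psi$ is of order $\log^3T$.

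The factor $\Lambda_T$ is needed, which is why the sharp result uses $S_K$.

**Proposition 1.** *For every large $T$ there is a design with $R(P)\le C\Lambda_T^{-1}\,\mathrm E^R\{1/(1+\Psi)\}$.*

Proof. See Appendix A.7.

We can now state the condition that replaces positivity.

**Corollary 2 (Consistency).** *Let $\pi=\max_wP(w)<1$. Then*
$$\pi\le R(P)\le\frac{C}{\log_2(1/\pi)}.$$
*So along any sequence of designs, some causal effect can be estimated consistently, uniformly over the potential outcomes, if and only if $\pi\to0$.*

Proof. We always have $\Psi\ge\sum_t\ell_t\ge\log_2(1/\pi)$, so Theorem 3 gives the upper bound. For the lower bound, let $Y=0$ along a likeliest path, and let $Y$ equal a single random sign everywhere else. When that path occurs, $\tau_a$ is a fair sign independent of the data. ∎

The $p$-value of a randomization test is never below $P(W)$. So the designs that permit consistent estimation are exactly those for which this floor tends to zero in probability.

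## 6 Connection to other work

### 6.1 Robins, Bojinov, Shephard et al

Potential outcome paths originate with Robins (1986). Bojinov and Shephard (2019) introduced the randomization framework that we use. Papadogeorgou et al. (2022) and Lin and Ding (2025) develop related estimators. These papers analyze given estimands under positivity conditions. Our $Y_I^-$ plays the role of Bojinov and Shephard's proxy outcome, applied at every time scale.

Work on optimal switchback designs, such as Bojinov et al. (2023) and Hu (2026), restricts carryover and targets the effect of permanent treatment. Kandiros et al. (2026) bound the minimax risk of fixed estimands in network experiments. Chen (2026) studies randomization inference when treatment is irreversible. We know of no earlier result that characterizes the attainable precision for an arbitrary time series design.

### 6.2 Crump, Imbens et al

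Crump et al. (2009) and Li et al. (2018) choose the estimand for precision when overlap is poor in a cross section. There a unit with propensity $p$ contributes information of order $p(1-p)$. In a time series, the expected contribution to $\Psi$ is of order $p\log^2(1/p)$ for small $p$, because the timing of a rare event is itself random. The term attributable effect is due to Rosenbaum (2001).

### 6.3 Drucker, Qiao, Valiant et al

The closest mathematical work concerns selective prediction. Drucker (2013) showed that the mean of an arbitrary bounded sequence over a suitably randomized future window can be predicted with squared error $O(1/\log T)$. Read causally, this already gives consistency for one particular design with irreversible treatment.

Qiao and Valiant (2019) proved a matching lower bound. Their two-valued martingale is a building block in Appendix A.3. Liu and Qiao (2025) restrict the available prediction times. Chen et al. (2020) compute nearly optimal linear estimators for a given joint distribution of samples and targets. Our problem has a tree of sequences and an arbitrary design, and it optimizes over both the target and the estimator.

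### 6.4 Orthogonal series

The squared logarithm is familiar from the Rademacher–Menshov inequality. Functionals like (4) appear in the characterization of almost surely convergent orthogonal series by Paszkiewicz (2010) and Bednorz (2013). We borrow from that literature the base 4 partitions and the observation that an unevenly split cell loses a constant factor. Our rounds are a probabilistic version of the heavy paths of Sleator and Tarjan (1983). The proofs below do not rely on any theorem from these papers.

## 7 Choosing the design and the estimand

### 7.1 Restricted treatment paths

Suppose that only the paths in a set $\mathcal W\subset\{0,1\}^T$ are permissible, where $|\mathcal W|\ge2$. We define $\Gamma$ backwards on the prefixes of these paths. It is zero on complete paths. If $v$ has one permissible continuation, it inherits that continuation's value. If it has two, we assign treatment with the probability $p$ that solves
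$$\Gamma(v)=\Gamma(v,1)+\phi\Big(\log_2\frac1p\Big)=\Gamma(v,0)+\phi\Big(\log_2\frac1{1-p}\Big).$$
By continuity and monotonicity there is exactly one solution in $(0,1)$. Let $\Gamma_{\mathcal W}$ be the value at the empty history.

**Theorem 4 (Nearly optimal design).** *This design has $R(P)\le C/\Gamma_{\mathcal W}$. Under any non-anticipating rule with values in $\mathcal W$, every procedure satisfying (1) has worst-case mean squared error at least $1/\{135\Lambda_T(1+\Gamma_{\mathcal W})\}$.*

Proof. See Appendix A.5.

So, whatever the restrictions, reacting to outcomes improves the optimal risk by at most a factor of order $\log\log T$.

### 7.2 Pre-registered estimands

Bojinov and Shephard (2019) proposed stepping as a way to weaken the estimand's dependence on the observed path. The next result limits every such attempt.

**Theorem 5 (Necessity of path dependence).** *Fix a list of $M$ exposure contrasts with nonrandom weights and common labels. The analyst uses any non-anticipating rule, selects one contrast after seeing the data, and estimates it in any way. Then*
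$$\sup_Y\mathrm E^R(\hat\tau-\tau)^2\ge\frac{\kappa}{\log_2^2(2M)} .$$
*For $2\le M\le T$, some list and some fixed design attain $C/\log_2^2(2M)$.*

Proof. See Appendix A.6.

The lower bound does not involve $T$. The case $M=1$ shows that no fixed contrast can be estimated consistently. More generally, root mean squared error $\delta$ requires at least of order $1/\delta$ bits, chosen after the randomization, to specify the estimand.

### 7.3 Designs that react to outcomes

The proof of Theorem 1 only needs each round's defaults and cut points to be known when the round starts. It therefore allows the design to be revised between rounds using past outcomes. Some such restriction is necessary for Corollary 2.

**Proposition 2.** *For every $N\geq 2$ there is a non-anticipating rule, with $T=4^N$, under which every path has probability at most $1/N$ for every $Y$. Yet every procedure for an attributable effect has worst-case mean squared error at least $2/45$.*

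Proof. See Appendix A.7.

## 8 Conclusion

For every fixed design, we have found the precision that randomization alone can deliver from one time series. Positivity is unnecessary. What matters is that no path dominates the design, and that the estimand is allowed to depend on the path that occurs.

Two questions remain. We have not characterized the precision of an individual rule that reacts to every outcome. We also do not know whether outcome-dependent rules can gain the factor $\log\log T$ that Theorem 4 leaves open.

## A Appendix

### A.1 Proof of Lemma 1

If $I$ has a live child, (4) gives
$$\tfrac14\sum_kg_{I^k}^2=g_I^2. \tag{5}$$
Otherwise the left side is zero. Part (a) follows because $y\mapsto\min(y,K^2)$ is concave.

For a live child $J$ of $I$ we have $V_J/g_J=V_I/g_I-1/g_I$. This ratio equals one at the root, and $V_J\ge1$. Hence $\sum1/g_I\le1$ along any nested sequence of live cells. Such a sequence has at most $K$ members, and $1/c_I\le1/g_I+1/K$. This proves (b).

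By induction, $V_I\le K-\text{depth}(I)$ for live cells, so $c_{\rm root}=V$. Also
$$g_IV_I=g_I+\tfrac14\sum_kg_{I^k}V_{I^k},$$
so the sum of $g_I$ over the visited cells has mean $V^2$. By (5), the value of $g^2$ at the cell of any given depth containing $U$ has mean at most $V^2$. Since
$$g-g^2/(4K)\le\min(g,K)\le g$$
and there are $K$ depths, (c) follows. ∎

By (b) and Cauchy–Schwarz, a round that visits $L$ cells contributes at least $\min(L,K)^2/2$ to $S_K$. Therefore
$$\text{on }G_K^c,\text{ every round has }L<K,\text{ and }\sum_{\text{rounds}}L^2\le2S_K<K^2. \tag{6}$$

### A.2 Proof of Theorem 1

List the visited live cells of the rounds in use, in the order visited, and index them by $n$. There are at most $TK$ of them. Given the past, the child of the $n$-th cell that contains $U$ is uniform on the four children. Let $S^*=\sum_nc_n$. A round contributes at most $K^2$, so $S^*\le3K^2/2$. On $G_K$ we have $S^*\ge K^2/2$.

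*Step 1: the error.* Put $\Delta_I=Y_I^+-Y_I^-$ and
$$X=\sum_{\mathcal B}\gamma_I\Delta_I-\sum_{\mathcal D}\gamma_I\Delta_I .$$
When $A>0$, this equals $A(\mu-\tilde\mu)$. It is a sum of martingale differences. Given the start of a round, that round's contribution has variance $\frac12\sum_I|I|\gamma_I^2\Delta_I^2$, where the sum is over its live cells and $|I|$ denotes length.

Let $\lambda_I=|I|g_I^2$. If $I$ has live children $J$, then (5) gives $\lambda_I=\sum_J\lambda_J$, and $\bar Y_I$ is their $\lambda$-weighted mean. So
$$\sum_J\lambda_J(\bar Y_J-\bar Y_I)^2=\sum_J\lambda_J\bar Y_J^2-\lambda_I\bar Y_I^2 .$$
Summed over all such $I$, this telescopes to at most $\lambda_{\rm root}=V^2$, because $|\bar Y|\le1$.

For a non-root cell, $|I|\gamma_I^2\le4\min(\lambda_{I^1},\lambda_{I^3})$. Hence
$$|I|\gamma_I^2\Delta_I^2\le8\sum_J\lambda_J(\bar Y_J-\bar Y_I)^2 .$$
At the root, $\gamma^2\Delta^2\le V^2$. The round's variance is therefore at most $9V^2/2$. By Lemma 1(c), this is at most six times its expected score.

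Whether a round is used is known at its start. So
$$\mathrm E^RX^2\le6\,\mathrm E^RS^*\le9K^2 .$$
Truncation only reduces the error, which proves the first claim. The confidence interval follows from Markov's inequality.

*Step 2: $A$ is large on $G_K$.* Let $c_n'$ be the value of $c$ at the child of the $n$-th cell that contains $U$. Put $d_n=c_n'+c_n$ at roots and $d_n=c_n'$ elsewhere. Then $\sum_nd_n=S^*$.

Put $x_n=c_n1\{U\in I^4\}$ at the root of an incomplete round, and $x_n=\gamma_n1\{U\in I^2\}$ at every other cell. In an incomplete round, $U\ge3/4$ ends the experiment. So $\sum_nx_n\le A+K$.

At a non-root cell, one child has value $\gamma_n$. By Lemma 1(a) and Cauchy–Schwarz, the other three values sum to at most $2\sqrt3\,c_n$. So, given the past,
$$\mathrm E^Rd_n\le\tfrac{\sqrt3}2c_n+\tfrac14\gamma_n\le\tfrac78c_n+\mathrm E^Rx_n .$$
At a root, $\mathrm E^Rd_n\le2c_n=8\,\mathrm E^Rx_n$. In both cases
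$$z_n=d_n-\tfrac78c_n-8x_n$$
has nonpositive conditional mean.

Both $c_n'$ and $x_n$ lie in $[0,2c_n]$, so $z_n$ ranges over an interval of length at most $18c_n$. Take $\beta=1/(656K)$. Since $c_n\le K$, Hoeffding's lemma bounds the conditional mean of $e^{\beta z_n}$ by $e^{41\beta^2c_n^2}\le e^{\beta c_n/16}$. As $\sum_nz_n=S^*/8-8\sum_nx_n$, we obtain
$$\mathrm E^R\exp[\beta\{S^*/16-8(A+K)\}]\le1 .$$
Markov's inequality now gives
$$\Pr(G_K,\ A<K^2/512)\le e^{-\beta(K^2/64-8K)}\le2e^{-K/42000}.$$

The error never exceeds 2. Combining the two steps,
$$\mathrm E^R\{(\hat\tau-\tau_a)^21_{G_K}\}\le9\cdot512^2/K^2+8e^{-K/42000}\le C/K^2 .\qquad∎$$

### A.3 A hard distribution for the potential outcomes

Fix a design $Q$, which need not be the design in use. Consider all the rounds that can occur under $Q$. Every history falls in exactly one of the following classes:

- it is a default history $v_i$ of exactly one round;
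- it is a *surprise history*, which ends a round by a surprise of positive probability;
- it lies in exactly one *dead branch*, which consists of a minimal history of probability zero and all its extensions.

A *budget* assigns a number $\sigma_I^2\ge0$ to each active cell of each round, with $\sum\sigma_I^2\le1$ along every nested sequence. Let $u$ denote values of the $U$'s for a whole run of $Q$, none equal to a cut point. Define
$$\mathrm{cost}(u)=\sum_{I\text{ visited}}1/\sigma_I^2 .$$

A *cover* is such a $u$ together with at most one dead branch. The *covered* histories are the prefixes of the path generated by $u$ and the members of the dead branch. It is a cover *of the path $x$* if all prefixes of $x$ are covered.

**Lemma 2.** *Given $Q$, a budget and labels $\epsilon$, there is a distribution on potential outcomes in $[-1,1]$ with the following property. Take any non-anticipating rule and any procedure with estimand $\tau=\sum_vb(v)Y(v)$, and fix all their random numbers. Attach a cover to each path that can occur. For the cover attached to $W$, let*
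$$B=\sum_{v\text{ not covered}}\epsilon(v)b(v).$$
*If $B^2/\mathrm{cost}(u)\ge\rho$ always holds, then the average of $(\hat\tau-\tau)^2$ over the potential outcomes is at least $\rho/27$.*

Proof. Multiplying $Y(v)$ by $\epsilon(v)$, we may take $\epsilon\equiv1$. We may also assume that $\rho>0$, so that the costs are finite.

*Construction.* Draw $\theta$ uniformly from $[-1,1]$. Given $\theta$, attach an independent sign $\xi$ with mean $\theta$ to each round, each surprise history and each dead branch. On surprise histories and dead branches, set $Y=\xi/\sqrt2$.

In each round, set $Z_{\rm root}=\xi/\sqrt2$. For each active child $J$ of a cell $I$, independently set
$$Z_J=\pm(Z_I^2+\sigma_I^2/2)^{1/2},$$
with the sign probabilities chosen so that $Z_J$ has mean $Z_I$. This is the martingale of Qiao and Valiant (2019). Its conditional variance is exactly $\sigma_I^2/2$, and $|Z_J|\le1$. Let $Y(v_i)$ be the almost sure limit of $Z_I$ along the cells containing $F_i$.

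*Conditional variance.* Fix a cover. In the rounds run by $u$, call a cell *hidden* if it is an active child of a visited cell and lies entirely to the right of that round's $U$. Hidden cells are disjoint, and each visited cell has at most three hidden children. A cut point lies in a hidden cell exactly when it exceeds $U$.

Let $\mathcal R$ be the $\sigma$-field generated by:

- the signs of the rounds run by $u$, of the covered surprise histories and of the covered dead branch;
- all $Z_J$ in those rounds for which $J$ is not contained in a hidden cell.

Then $\mathcal R$ determines every covered outcome.

Given $\mathcal R$, the variable $\theta$ and the variables $Z_J$ of the hidden cells are independent. Given these as well, an uncovered outcome has mean $Z_J$ if its cut point lies in the hidden cell $J$. Every other uncovered outcome has mean $\theta/\sqrt2$.

Take any $\mathcal R$-measurable coefficients. Let $b_J$ and $b_0$ be their totals over these groups, so that $B=b_0+\sum_Jb_J$. Then
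$$\mathrm{Var}(\tau\mid\mathcal R)\ge\tfrac12\sum_Jb_J^2\sigma^2_{\text{parent}(J)}+\tfrac12b_0^2\,\mathrm{Var}(\theta\mid\mathcal R).$$

Suppose $\mathcal R$ reveals $n$ signs. The beta posterior gives
$$\mathrm{Var}(\theta\mid\mathcal R)=\frac{\eta}{n+3},\qquad \eta=1-\mathrm E(\theta\mid\mathcal R)^2 .$$
With $N$ rounds, $n\le2N+1$ and $1\le N\le\mathrm{cost}(u)$. So $n+3\le6\,\mathrm{cost}(u)$. By Cauchy–Schwarz,
$$\mathrm{Var}(\tau\mid\mathcal R)\ge\frac{B^2}{6\,\mathrm{cost}(u)+12\,\mathrm{cost}(u)/\eta}\ge\frac{\eta B^2}{18\,\mathrm{cost}(u)} .$$

*Summing over paths.* With the random numbers fixed, the event $\{W=x\}$ depends only on the outcomes along $x$. It therefore belongs to the field $\mathcal R$ of the cover attached to $x$. On this event, $\hat\tau$ and the coefficients are $\mathcal R$-measurable. Jensen's inequality gives $\eta\ge\mathrm E(1-\theta^2\mid\mathcal R)$, so
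$$\mathrm E\{(\hat\tau-\tau)^21_{W=x}\}\ge\frac\rho{18}\mathrm E\{(1-\theta^2)1_{W=x}\}.$$
Sum over $x$ and use $\mathrm E(1-\theta^2)=2/3$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Take $Q=P$. Set $\sigma_I^2=1/(2c_I)$ on live cells and zero elsewhere. This is a budget by Lemma 1(b). Cover $W$ by the $U$'s that generated it, so that $|B|\ge1$ by (1).

On $G_K^c$, (6) shows that all visited cells are live. So the cost is $2S_K<K^2$. Apply Lemma 2 to each value of the random numbers in $H$, and integrate. The supremum over $Y$ is at least the average over $Y$, which proves Theorem 2.

For the bounds on $R(P)$, take $H=G_K^c$ in Theorem 2. For the upper bound, use the procedure of Theorem 1 on $G_K$ and set $\hat\mu=0$ elsewhere.

Next we check that $K_\alpha$ exists for $\alpha<1$. The event $G_1$ always holds. Induction in (4) gives $V_I\le2\sqrt{m_I}$, where $m_I$ is the number of cut points in $I$. Hence $\mathrm E^RS_K\le4T^2$, and $\Pr(G_K)\to0$ as $K\to\infty$.

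The upper bound on $R_\alpha$ is Theorem 1. For the lower bound, take $K=K_{2\alpha}+1\le2K_{2\alpha}$. The event on which the analyst reports meets $G_K^c$ in an event of probability more than $\alpha$. Theorem 2 applies to that intersection. ∎

### A.5 Proofs of Theorems 3 and 4

*Upper bound.* In a round that visits $L$ cells, the cell of depth $L$ containing $U$ has no cut point. All its points give the same treatments, so $\sum\ell_t\le2L$ over the periods of the round.

The function $\phi$ is convex and vanishes at zero, so it is superadditive. The round therefore contributes at most $\phi(2L)=4L^2$ to $\Psi$. By (6), $\Psi<4K^2$ on $G_K^c$. For $x\ge4$, apply Corollary 1 with $K=\lfloor\sqrt x/2\rfloor$. For $x<4$, use $R(P)\le1$.

*A short cover.* Take any design $Q$ and any path in its support. We choose $u$ to generate this path, one round at a time. In this paragraph the $\ell_t$ are computed under $Q$.

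Suppose a round ends in a surprise of conditional probability $2^{-\ell}$, so that $\ell\ge1$. The interval $(F_{i-1},F_i)$ has length greater than $2^{-\ell-1}$. It therefore contains a cell of depth $\lceil\ell/2\rceil+1\le2\ell$. Choosing $U$ in that cell gives $L\le2\ell$.

If the round has no surprise, choose $U\ge3/4$, which gives $L=1$. If this round is complete, its $\ell_t$ sum to at least one. If it is incomplete, it is the last round. Hence
$$\sum_{\text{rounds}}L\le1+2\sum_t\ell_t,\qquad\sum_{\text{rounds}}L^2\le1+4\Psi_Q, \tag{7}$$
where $\Psi_Q$ is $\Psi$ computed under $Q$.

*Lower bound.* Obtain $Q$ from $P$ by raising every surprise probability below $1/(2T)$ to $1/(2T)$. Use fair coins after histories that are impossible under $P$. Since $-\log_2\{1-1/(2T)\}\le1/T$, we have $\Psi_Q\le\Psi+1$ on the support of $P$.

In the short cover, every round has $L\le D=\lceil2\log_2(2T)\rceil$. Set $\sigma_I^2=1/\{(n+1)\Lambda_T\}$ at depths $n<D$, and zero at greater depths. This is a budget, under which a round costs at most $\Lambda_TL^2$. By (7),
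$$\mathrm{cost}(u)\le5\Lambda_T(1+\Psi). \tag{8}$$
Apply Lemma 2 and average over the random numbers.

Now suppose all nonzero surprise probabilities lie in $[h^2,h]$. Take $Q=P$ and $D=\lceil4\log_2(1/h)\rceil$. Then $2\ell\le D\le5\ell$ at every surprise. Set $\sigma^2=1/2$ at the root and $1/(2D)$ at the other depths less than $D$. A round with a surprise costs at most $2+2D^2\le52\ell^2$, and any other round costs 2. So $\mathrm{cost}(u)\le52(1+\Psi)$. This completes the proof of Theorem 3.

For Theorem 4, the recursion makes $\Psi=\Gamma_{\mathcal W}$ on every path of $\mathcal W$. Theorem 3 with $x=\Gamma_{\mathcal W}$ gives the upper bound. By (8), every path of $\mathcal W$ has a cover, with no dead branch, of cost at most $5\Lambda_T(1+\Gamma_{\mathcal W})$. Lemma 2 then gives the lower bound for every non-anticipating rule. ∎

### A.6 Proof of Theorem 5

*Lower bound.* For each contrast in the list, regard $\epsilon(v)b(v)\ge0$ as a mass on the history $v$. The total mass is 2. No history carries more than half of the mass at its length, so no path carries more than 1.

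Consider the histories, including the empty one, that together with their extensions carry mass greater than $3/2$. They form a chain. Let $r$ be the longest, and note that its length is less than $T$. Choose one complete path through $(r,0)$ and one through $(r,1)$. Let $Q$ be uniform on the set of at most $2M$ paths chosen for the whole list.

Given $W$, let $w$ be a path in this set that shares the longest prefix with $W$. Cover $W$ by the short cover of $w$, together with the dead branch that $W$ enters, if there is one. We claim that $B\ge1/4$ for every contrast in the list.

- Suppose $W$ does not pass through $r$. Then the dead branch contains neither $r$ nor any extension of $r$. Those histories carry more than $3/2$, and $w$ carries at most 1. So $B\ge1/2$.
- Suppose $W$ passes through $r'\in\{(r,0),(r,1)\}$. Then so does $w$. Every covered history is a prefix of $r$, is $r'$, or extends $r'$. Let $y$ be the mass on the prefixes of $r$, including $r$. The choice of $r$ gives $B\ge1/2-y$. The other histories of those lengths carry at least $y$, so $B\ge y$. Hence $B\ge1/4$.

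Under $Q$ we have $\sum_t\ell_t\le k=\log_2(2M)$. By (7), at most $D=\lceil2k+1\rceil\le4k$ cells are visited in total. Setting $\sigma^2=1/D$ at depths less than $D$ gives $\mathrm{cost}(u)\le16k^2$. Lemma 2 completes the lower bound.

*Attainment.* Start an irreversible treatment at a time $s$ drawn uniformly from $\{1,\dots,M\}$. Then $\Psi\ge\log_2^2(M-s+1)$, so
$$\Pr(\Psi<\tfrac14\log_2^2M)\le M^{-1/2}.$$
The procedure behind Theorem 3 therefore has risk at most $C/\log_2^2M$.

A round that begins with $j\ge2$ possible start times remaining has $F_i=i/j$. It is complete at $i=\lceil j/2\rceil<j$, so all its default histories are untreated. Every other round has all $F_i=0$, and so has no unobserved default history. When $A=0$, use the untreated history of length $s$.

All the weight thus falls on untreated histories of length at least $s$. So the estimand is an exposure contrast with $\epsilon(w_{1:t})=2w_t-1$.

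Finally, average the weights and the estimate over the $U$'s, given $s$. By Jensen's inequality the risk does not increase. This leaves one contrast for each of the $M$ values of $s$. ∎

### A.7 Proofs of Propositions 1 and 2

*Proposition 1.* Let $N=\lfloor\sqrt T\rfloor$. Let $k$ be the largest integer with $4^{2^k}+1\le\sqrt T$, so that $k$ is of order $\Lambda_T$. Let $\mathcal X$ be the set of numbers in $[0,1)$ with $2^k$ base 4 digits whose digits in positions $1,2,4,\dots,2^{k-1}$ are zero. Run $N$ rounds with default control and cut points $\mathcal X\cup\{1/2\}$. After that, assign control.

Let $\rho_n$ be the total length of the cells of depth $n$ that meet $\mathcal X$. Then $\rho_0=1$, and
$$\rho_n=4^{-i-1}\ \text{ for }2^i\le n<2^{i+1},\ 0\le i<k,\qquad\rho_n=4^{-k-n+2^k}\ \text{ for }n\ge2^k .$$
Since $\Pr(L>n)\le\rho_n+4^{-n}$, we get
$$\mathrm E^RL^2=\sum_{n\geq 0}(2n+1)\Pr(L>n)\le Ck .$$
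Hence $\mathrm E^R\Psi\le CNk$.

Take $K=\lfloor k\sqrt N/2\rfloor$, which lies between $2^k$ and $T$ when $T$ is large. Deleting the cut point $1/2$ can only lower $V$. After the deletion, all live cells of a given depth have the same value, so (4) gives
$$V\ge\sum_{n<K}\sqrt{\rho_n}\ge k/2 .$$
In particular, $K^2/2\le NV^2/2$.

The scores of the $N$ rounds are independent and nonnegative, and each has mean at least $3V^2/4$. We have $\Pr(L>n)\le T4^{-n}$. So by Minkowski's inequality, each score has root mean square at most
$$\sum_n\min(V,K\sqrt T\,2^{-n})\le CV\log T .$$
The Chernoff bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives $\Pr(G_K^c)\le\exp(-\kappa N/\log^2T)$. Corollary 1 and Jensen's inequality now yield
$$R(P)\le\frac C{Nk^2}\le\frac Ck\,\mathrm E^R\frac1{1+\Psi}.\qquad∎$$

*Proposition 2.* Call time $t$ an *opportunity* if $t=1$, if $|Y^{\rm obs}_{t-1}|<1$, or if $t>T-N$. Draw $i$ uniformly from $\{1,\dots,N\}$, and start an irreversible treatment at the $i$-th opportunity. For every $Y$ there are $N$ equally likely paths.

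We draw the potential outcomes at random. Let $t_1=1$ and $t_{N+1}=T+1$. For $j<N$, let the gaps $t_{j+1}-t_j$ be independent and uniform on $\{1,\dots,4^{N-j}\}$.

On the untreated path, the outcome equals an independent fair sign on each stretch $[t_j,t_{j+1})$. For $j<N$, it is halved in the last period of the stretch. The first $N$ opportunities along this path are then $t_1,\dots,t_N$.

A history that is untreated before time $s$ and treated from then on has outcome $\xi_s$. All remaining histories have outcome $\xi_0$. These signs are independent given their common mean $\theta$, which is uniform on $[-1,1]$.

Condition on $i$ and the data. Let $b$ be the total weight on untreated histories, all of which have length at least $t_i$. If $i<N$, the interval $[t_{i+1},t_N)$ has length less than $4^{N-i}/3$. Its left end is uniform on $4^{N-i}$ points, independently of its length. So it contains any given time with probability at most $1/3$.

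The stretches numbered $i$ and $N$ therefore carry expected weight at least $2b/3$. Given also the $t_j$, their signs contribute variance at least one eighth of the square of that weight. This has expectation at least $b^2/18$.

Only one $\xi$ is observed, so $\theta$ has posterior variance $2/9$. The other histories thus contribute, independently, variance at least $2(1-b)^2/9$. Finally,
$$\frac{b^2}{18}+\frac{2(1-b)^2}9\ge\frac2{45}.\qquad∎$$
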